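\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\Lip}{\UU_{\rm Lip}}
\newcommand{\Sq}{\UU_{\rm sq}}
\newcommand{\Bv}{\UU_{\rm bv}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}

\title{Eliciting Nonlinear Utility Functions from Comparisons of Feasible Alternatives: Convergence Rates and the Price of Feasibility}
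\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Polyhedral methods elicit a nonlinear utility function through lotteries that the modeler designs for the purpose. Their convergence guarantees do not apply when only the alternatives actually on offer can be shown. We study this setting under error-free responses. We propose a deterministic chain method which, for every finite menu of lotteries on $[0,1]$, finds a lottery whose regret is at most $\eps$ for all normalized utility functions in the final ambiguity set. The bound on the number of comparisons depends neither on the size of the menu nor on the number of outcomes. It is $O(\eps^{-2}\log(1/\eps))$ when marginal utility has a known mean-square bound, which covers Lipschitz utilities. It is $O(\eps^{-1}\log(1/\eps))$ when marginal utility has a known total-variation bound, which covers concave and S-shaped Lipschitz utilities. For the mean-square and total-variation classes, both bounds are optimal up to the logarithm. Polynomial bounds also hold for additive and rank-dependent models under mean-square conditions. We then show that feasibility has a polynomial price in the worst case. For a Lipschitz utility, $O(\eps^{-1}\log(1/\eps))$ designed queries suffice, whereas some menus require $\Omega(\eps^{-5/3}/\log(1/\eps))$ feasible queries. For a Lipschitz utility of $m$ attributes, the exponent of $1/\eps$ rises from $m$ to at least $m^{\Omega(\log m)}$. The exact exponents for the Lipschitz classes remain open.
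\end{abstract}

\noindent\textbf{Keywords.} Preference elicitation, feasible queries, nonlinear utility function, ambiguity set, query complexity

\section{Introduction}

A decision model needs the preferences of the decision maker (DM), and these are commonly obtained from pairwise comparisons. Each answer excludes some utility functions, and those that remain form an ambiguity set. The basic question is how many comparisons are needed before this set supports a good decision.

The polyhedral method of Toubia et al.~\cite{toubia} treats linear utility functions. For nonlinear ones, Armbruster and Delage~\cite{armbruster} introduce random utility splits, Chen et al.~\cite{chen} propose a maximum utility split, and Zhang et al.~\cite{zhang} cut a polyhedron of utility increments. Wei, Liu and Xu~\cite{wei} obtain quantitative convergence guarantees with their coordinate-wise polyhedral method (CPM), which first prescribes a cut and then builds two lotteries that produce it. They place all outcomes on the breakpoints of a piecewise-linear approximation. Otherwise the approximation may rank two lotteries differently from the true utility, which is called a direction error.

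These methods for nonlinear utility rely on the freedom to invent lotteries. A modeler who can show only existing funds, products or implementable policies has no such freedom \cite{vayanos,ztg}. The prescribed cuts are then unavailable, and the outcomes cannot be moved to a grid. Wei et al.\ raise the choice of feasible profiles in their Remark~3.1. They list outcomes off the breakpoints, multivariate utility and risk measures among their open directions.

For \emph{linear} utility, comparisons of feasible alternatives have been studied through the inference technique of Kane et al.~\cite{kane}. Zhang, Tatti and Gionis~\cite{ztg} find a near-best item among $M$ points of $\R^d$ with $O(d\log^2(d/\eps)\log M)$ comparisons. Cohen-Addad et al.~\cite{cohen} optimize exactly over any subset of $\{0,1\}^d$ with $O(d^2\log^2d)$ comparisons. For expected utility, $d$ is the number of distinct outcomes in the menu, which can be arbitrarily large or infinite. We therefore ask two questions. Is there a polynomial convergence rate that holds for every menu? Can it match the rate of designed queries?

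Our contributions are the following. All of them concern error-free responses and a known bound on the regularity of the utility function.

\begin{itemize}
\item \textbf{A convergence guarantee for every menu.} We propose a deterministic method that sorts a small part of a finite menu and infers an approximate ranking of the rest. It makes no direction errors. Its query bound is independent of the menu (Theorem~\ref{thm:upper}). The bound applies to univariate expected utility, additive multi-attribute utility, distortion risk measures and rank-dependent utility, provided the derivatives involved are bounded in mean square. It is optimal up to a logarithm for two classes of univariate utility functions (Proposition~\ref{prop:sharp}).

\item \textbf{A polynomial price of feasibility.} For the Lipschitz class studied in \cite{wei}, we construct menus on which every method needs $\Omega(\eps^{-5/3}/\log(1/\eps))$ feasible queries to reach regret $\eps$ (Theorem~\ref{thm:lower}). With designed queries, $O(\eps^{-1}\log(1/\eps))$ suffice. The lower bound holds for randomized methods, and even if the DM reports exact expected utilities.

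\item \textbf{A much larger price with several attributes.} For general Lipschitz utility functions of $m$ attributes, $O(\eps^{-m}\log(1/\eps))$ designed queries suffice. With feasible queries, the worst-case exponent grows faster than any polynomial in $m$ (Theorem~\ref{thm:multi}). It is at least $4$, $20$ and $168$ for two, four and eight attributes.
\end{itemize}

We do not determine the exact exponent for the univariate Lipschitz class, which lies between $5/3$ and $2$. For the multivariate Lipschitz class we have no polynomial upper bound. Table~\ref{tab:summary} collects the bounds.

\begin{table}[ht]
\centering
\caption{Worst-case number of feasible queries for regret $\eps$, without logarithmic factors.}
\label{tab:summary}
\begin{tabular}{lcc}
\toprule
Model & Lower bound & Upper bound\\
\midrule
Marginal utility bounded in total variation & $\eps^{-1}$ & $\eps^{-1}$\\
Marginal utility bounded in mean square & $\eps^{-2}$ & $\eps^{-2}$\\
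Lipschitz, one attribute & $\eps^{-5/3}$ & $\eps^{-2}$\\
Lipschitz, $m\geq2$ attributes & $\eps^{-m^{\Omega(\log m)}}$ & open\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients come from other fields. Inference from consecutive differences of a sorted list is due to \cite{kane}. Our counting lemma bounds a quantity akin to the eluder dimension~\cite{russo} by the log-determinant argument used for kernel bandits~\cite{srinivas}; related estimates occur in greedy approximation~\cite{devore}. Du et al.~\cite{du} and Lattimore et al.~\cite{lattimore} show that the error of a linear model can hide the best action. They choose this error separately for each action, whereas a Lipschitz function allows that only at a very small scale. We use many scales, combining small-bias sets~\cite{naor} with rank-metric codes~\cite{delsarte,gabidulin}. The resulting telescoping sum is in the spirit of Davie's construction for the approximation problem~\cite{davie}.

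Section~\ref{sec:model} describes the model. Section~\ref{sec:chain} presents the chain method and its convergence. Section~\ref{sec:lower} gives the univariate lower bounds, and Section~\ref{sec:multi} treats several attributes. Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendix.

We write $\one[\cdot]$ for an indicator, $\bm e$ for the vector of ones, $\|\cdot\|$ for the Euclidean or Hilbert norm, and $\F_2$ for the field with two elements. The symbols $C_s$ and $c_m$ denote positive constants that depend only on their subscripts and may change from line to line.

\section{Preference elicitation with feasible queries}\label{sec:model}

\subsection{Menus, ambiguity sets and regret}

A \emph{menu} $\XX$ is a finite set of alternatives known to the modeler. A \emph{model} $\UU$ is a set of preference functionals, each assigning a value in $[0,1]$ to every alternative. A query $(A,B)$ is \emph{feasible} if $A,B\in\XX$.

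\begin{assumption}\label{ass:truth}
There is $U^*\in\UU$ such that the DM chooses $A$ over $B$ only if $U^*(A)\geq U^*(B)$. Ties may be broken arbitrarily.
\end{assumption}

The \emph{ambiguity set} $\VV$ is initially $\UU$. When the DM chooses $A$ over $B$, it is updated by
\[
\VV:=\VV\cap\{U: U(A)\geq U(B)\}.
\]
Thus $U^*\in\VV$ at all times. Feasible queries need not reduce $\VV$ to a singleton. For example, comparing sure amounts reveals nothing about risk attitude. We therefore measure progress by the \emph{regret}
\[
g_U(A):=\max_{B\in\XX}U(B)-U(A).
\]

\begin{definition}[Query complexity]
$Q(\UU,\eps)$ is the least $Q$ such that, for every menu, some possibly randomized procedure asks at most $Q$ feasible queries and, for every DM satisfying Assumption~\ref{ass:truth}, returns $A\in\XX$ with $g_{U^*}(A)\leq\eps$ with probability at least $1/2$.
\end{definition}

Our lower bounds hold under this weak requirement. Our method is deterministic and guarantees $g_U(A)\leq\eps$ for all $U\in\VV$.

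\subsection{Classes of utility functions}

A lottery $A$ is a probability distribution on $[0,1]$, with survival function $S_A(t)=\mathbb P(A>t)$. Utility functions are nondecreasing and absolutely continuous, with $u(0)=0$ and $u(1)=1$. We identify $u$ with the functional
\begin{equation}\label{eq:EU}
U(A)=\E[u(A)]=\int_0^1u'(t)S_A(t)\,dt.
\end{equation}
Fix $L\geq2$, write ${\rm TV}$ for total variation, and define
\[
\Lip=\{u: u'\leq L\},\qquad
\Sq=\Big\{u:\int_0^1u'(t)^2dt\leq L\Big\},\qquad
\Bv=\{u:{\rm TV}(u')\leq2L\}.
\]
The first class is that of \cite[Section 5]{wei}. It is contained in $\Sq$, because $\int u'=1$. Its concave, convex and S-shaped members belong to $\Bv$.

For $m$ attributes, lotteries are distributions on $[0,1]^m$. The class $\Lip^m$ consists of the coordinate-wise nondecreasing functions with $u(\bm0)=0$ and $u(\bm e)=1$ that are $L$-Lipschitz in the norm $\|\cdot\|_\infty$. In particular, $\Lip^1=\Lip$. Asymptotic notation in $\eps$ treats $L$ and $m$ as fixed.

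\subsection{Designed queries}

The following elementary bound is our benchmark.

\begin{proposition}\label{prop:designed}
Let $u^*\in\Lip^m$. If arbitrary lotteries may be shown, then $O(\eps^{-m}\log(1/\eps))$ queries give regret at most $\eps$ on every menu.
\end{proposition}

\begin{proof}
Take a grid of mesh at most $\eps/(4L)$. Compare each grid point $\bm z$ with the lottery that pays $\bm e$ with probability $p$ and $\bm0$ otherwise. Bisection on $p$ determines $u^*(\bm z)$ within $\eps/4$. Using the nearest grid point gives an estimate $\hat u$ within $\eps/2$ of $u^*$ everywhere. A maximizer of $\E[\hat u(A)]$ over the menu then has regret at most $\eps$.
\end{proof}

\section{The chain method}\label{sec:chain}

\subsection{Structure of the queries and the algorithm}

A \emph{chain} is a list $\CC=(Z_1,\ldots,Z_n)$ of alternatives such that $U(Z_1)\geq\cdots\geq U(Z_n)$ for all $U\in\VV$. For such $U$, its spread is
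\begin{equation}\label{eq:spread}
R_U(\CC):=U(Z_1)-U(Z_n)=\sum_{i=1}^{n-1}|U(Z_i)-U(Z_{i+1})|.
\end{equation}
Binary search inserts a new alternative with at most $\lceil\log_2(n+1)\rceil$ queries. The new alternative is compared directly with its final neighbors, so the result is again a chain.

The basic operation passes once through the menu. It inserts an alternative only when no member of the chain can represent it.

\begin{algo}[Sweep]\label{alg:sweep}\leavevmode

\noindent\textbf{Input:} a ranking $A_1,\ldots,A_M$ of $\XX$, and parameters $\theta,\delta\in(0,1]$.

\noindent\textbf{Step 1.} Set $\CC:=(A_1)$ and $z(A_1):=A_1$.

\noindent\textbf{Step 2.} For $j=2,\ldots,M$, look for $Z\in\CC$ such that
\begin{equation}\label{eq:test}
|U(A_j)-U(Z)|\leq\theta\big(R_U(\CC)+\delta\big)\qquad\text{for all }U\in\VV.
\end{equation}
If there is one, set $z(A_j):=Z$. Otherwise insert $A_j$ into $\CC$ by binary search, update $\VV$, and set $z(A_j):=A_j$.

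\noindent\textbf{Output:} the ranking of $\XX$ by the position of $z(A)$ in the final chain, with ties broken arbitrarily.
\end{algo}

One would like to discard the poor alternatives after a sweep and continue with the others. Comparisons, however, do not reveal which alternatives are poor by a given amount. We therefore keep the whole ranking and improve it in the following sense.

\begin{definition}[Accurate ranking]
A ranking is \emph{$\delta$-accurate} if $g_U(A)\leq2g_U(B)+\delta$ for all $U\in\VV$ whenever $A$ precedes $B$.
\end{definition}

Every ranking is $1$-accurate. Taking $B$ optimal for $U$ shows that the first alternative of a $\delta$-accurate ranking has regret at most $\delta$ for all $U\in\VV$.

\begin{lemma}[Contraction]\label{lem:contract}
A sweep with parameters $\theta=1/10$ and $\delta$ turns a $\delta$-accurate ranking into a $(\delta/2)$-accurate ranking.
\end{lemma}

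\begin{algo}[Chain method]\label{alg:chain}\leavevmode

\noindent\textbf{Input:} a menu $\XX$, a model $\UU$, and a precision $\eps\in(0,1)$.

\noindent\textbf{Step 1.} Take any ranking of $\XX$. Set $\VV:=\UU$ and $\delta:=1$.

\noindent\textbf{Step 2.} While $\delta>\eps$, replace the ranking by the output of Algorithm~\ref{alg:sweep} with parameters $\theta=1/10$ and $\delta$, and then halve $\delta$.

\noindent\textbf{Output:} the final ranking and its first alternative.
\end{algo}

\begin{remark}
Suppose that $\UU=\Lip$ and the lotteries have finite support. The values of $u\in\VV$ at the outcomes then form a polyhedron, and each test \eqref{eq:test} amounts to two linear programs. All cuts are exact, so no direction error occurs. The computational work grows with the menu, but the bound on the number of queries does not.
\end{remark}

\subsection{Convergence of Algorithm~\ref{alg:chain}}

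Approximation enters only in the analysis, through the next assumption.

\begin{assumption}\label{ass:levels}
There are $s>0$, $\Lambda\geq1$ and an integer $D\geq1$ such that, for all $U\in\UU$ and $A\in\XX$,
\[
U(A)=\sum_{j=0}^\infty\bm a_j(U)^\top\bm\phi_j(A),
\]
where $\bm a_j(U),\bm\phi_j(A)\in\R^{D2^j}$, $\|\bm a_j(U)\|\leq1$ and $\|\bm\phi_j(A)\|\leq\Lambda2^{-sj}$.
\end{assumption}

Split the final chain of a sweep into adjacent pairs. When the second member of a pair was inserted, some $U$ separated the two members, and by \eqref{eq:spread} this separation exceeded a fixed fraction of the total separation of all earlier pairs. The next lemma limits how often this can happen.

\begin{lemma}[Counting lemma]\label{lem:count}
Let Assumption~\ref{ass:levels} hold and let $\theta,\rho\in(0,1]$. Suppose that $A_i,B_i\in\XX$ and $U_i\in\UU$ satisfy
\begin{equation}\label{eq:novel}
|U_i(A_i)-U_i(B_i)|>\rho+\theta\sum_{l<i}|U_i(A_l)-U_i(B_l)|,\qquad i=1,\ldots,k.
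\end{equation}
Then $k\leq C_sD\,\theta^{-1}(\Lambda/\rho)^{1/s}$.
\end{lemma}

\begin{theorem}[Convergence for every menu]\label{thm:upper}
Let Assumptions~\ref{ass:truth} and~\ref{ass:levels} hold, let $\eps\in(0,1)$, and put $H=D(\Lambda/\eps)^{1/s}$.
\begin{itemize}
\item[(i)] Algorithm~\ref{alg:chain} asks at most $C_sH\log(2H)$ feasible queries and returns an $\eps$-accurate ranking. Its first alternative has regret at most $\eps$ for all $U\in\VV$.
\item[(ii)] One sweep from any ranking, with $\theta=\eps/4$ and $\delta=1$, asks at most $C_s(H/\eps)\log(2H/\eps)$ feasible queries. In its output, $U(A)\geq U(B)-\eps$ for all $U\in\VV$ whenever $A$ precedes $B$.
\end{itemize}
\end{theorem}

Part (ii) is the counterpart of convergence to a singleton. All remaining functionals agree, up to $\eps$, with one ordering of the entire menu.

\subsection{Application to nonlinear preference models}

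Besides \eqref{eq:EU}, we consider three models.
\begin{itemize}
\item The \emph{additive} model is $U(A)=\sum_{i=1}^mv_i\E[u_i(A^i)]$, where $A^i$ is the $i$-th attribute, $u_i\in\Sq$, $v_i\geq0$ and $\sum_iv_i=1$. Riskless product profiles are a special case.
\item The \emph{distortion} model is $U(A)=\int_0^1w(S_A(t))\,dt$, with $w\in\Sq$.
\item The \emph{rank-dependent} model is $U(A)=\int_0^1w(S_A(t))u'(t)\,dt$, with $u,w\in\Sq$.
\end{itemize}
All weights and functions in these models are unknown.

\begin{proposition}\label{prop:models}
Assumption~\ref{ass:levels} holds for every menu with the following parameters.
\begin{center}
\upshape
\begin{tabular}{lcccc}
\toprule
Model & $s$ & $\Lambda$ & $D$ & $H$\\
\midrule
$\Lip$, $\Sq$, distortion & $1/2$ & $\sqrt L$ & $1$ & $L/\eps^2$\\
$\Bv$ & $1$ & $2L$ & $1$ & $2L/\eps$\\
additive & $1/2$ & $\sqrt{mL}$ & $m$ & $m^2L/\eps^2$\\
rank-dependent & $1/4$ & $2L$ & $1$ & $(2L/\eps)^4$\\
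\bottomrule
\end{tabular}
\end{center}
\end{proposition}

\begin{corollary}[Maximum number of queries]\label{cor:upper}
$Q(\Lip,\eps)\leq Q(\Sq,\eps)=O(\eps^{-2}\log(1/\eps))$ and $Q(\Bv,\eps)=O(\eps^{-1}\log(1/\eps))$.
\end{corollary}

\section{Lower bounds for univariate utility functions}\label{sec:lower}

\subsection{Hidden alternatives}

All our lower bounds use menus in which nothing is learned until the best lottery is shown.

\begin{lemma}\label{lem:hidden}
Suppose that alternatives $A_1,\ldots,A_k$ and functionals $U_1,\ldots,U_k\in\UU$ satisfy
\begin{equation}\label{eq:hidden}
U_j(A_i)=\tfrac12+\Delta\,\one[i=j]
\end{equation}
with $\Delta>\eps$. Then $Q(\UU,\eps)\geq(k-2)/4$. This remains true if the DM reports the exact values of both alternatives in each query.
\end{lemma}

\begin{proof}
Use the menu $\{A_1,\ldots,A_k\}$, and let the DM break ties in favor of the first alternative shown. Fix the random choices of a procedure with $Q$ queries, and answer as if all values were $1/2$. At most $2Q+1$ alternatives are shown or returned. If $A_j$ is not among them, the procedure behaves identically under $U_j$ and incurs regret $\Delta$. Its success probability, averaged over $j$, is thus at most $(2Q+1)/k$.
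\end{proof}

Even-chance lotteries already show that Corollary~\ref{cor:upper} is sharp for two classes.

\begin{proposition}[Optimality of the chain method]\label{prop:sharp}
$Q(\Sq,\eps)=\Omega(\eps^{-2})$ and $Q(\Bv,\eps)=\Omega(\eps^{-1})$.
\end{proposition}

For $\Lip$, the same lotteries give only $\Omega(\eps^{-1})$, which does not exceed the benchmark. A Lipschitz function has room for only about $1/\eps$ bumps of height $\eps$. If there are many more lotteries, they must share these bumps, and a bump that favors one lottery also affects others. We cancel these effects exactly with bumps at finer scales.

\subsection{From kernels to lotteries}

\begin{definition}[Kernel]
Let $I$ be a finite set, $n\geq1$ an integer and $\tau>0$. A function $E$ on $I\times I$ is an \emph{$(n,\tau)$-kernel} if
\[
E(x,y)=\sum_{\alpha=1}^nF(x,\alpha)G(\alpha,y),
\]
where each $F(x,\cdot)$ is a probability vector and $|G(\alpha,y)|\leq\tau$.
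\end{definition}

Here $F(x,\cdot)$ describes a lottery on $n$ outcomes, and $G(\cdot,y)$ describes a perturbation of the utility at these outcomes. In one dimension, such a perturbation needs an interval of length proportional to $n\tau$.

\begin{proposition}[Construction of lotteries]\label{prop:realize}
Suppose that $\one[x=y]=\sum_{t=1}^TE_t(x,y)$ on $I\times I$, where $E_t$ is an $(n_t,\tau_t)$-kernel. Put $W=\sum_t\tau_t\lceil n_t^{1/m}\rceil$. Then there are $|I|$ finitely supported lotteries on $[0,1]^m$ and $|I|$ functions in $\Lip^m$ that satisfy \eqref{eq:hidden} with $\Delta=1/(4mTW)$.
\end{proposition}

It remains to decompose a large identity matrix with small $W$. For a probability measure $\nu$ on $\F_2^K$, put
\[
\hat\nu(x)=\sum_a\nu(a)(-1)^{a^\top x}.
\]
We call $(\nu,\nu')$ an \emph{$(n,\tau)$-step} if $(x,y)\mapsto\hat\nu'(x+y)-\hat\nu(x+y)$ is an $(n,\tau)$-kernel. Taking $F(x,\alpha)=\one[x=\alpha]$ shows that
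\begin{equation}\label{eq:trivial}
(\nu,\nu')\text{ is a }(2^K,\tau)\text{-step whenever }\max_x|\hat\nu'(x)-\hat\nu(x)|\leq\tau.
\end{equation}
A \emph{path} is a sequence of measures $\nu_0,\ldots,\nu_T$ that starts at the point mass at $0$ and ends at the uniform measure $\sigma_K$. Since $\hat\nu_0=1$ and $\hat\sigma_K(x)=\one[x=0]$, every path gives a decomposition
\begin{equation}\label{eq:telescope}
\one[x=y]=1+\sum_{t=1}^T\big(\hat\nu_t(x+y)-\hat\nu_{t-1}(x+y)\big).
\end{equation}
The constant $1$ is a $(1,1)$-kernel. The next lemma builds paths in a large space from steps in a smaller one.

\begin{lemma}[Product of measures]\label{lem:product}
Let $d,N,K$ be positive integers with $K\leq Nd$. To any two probability measures $\nu,\mu$ on $\F_2^d$ one can assign a probability measure $\nu\diamond\mu$ on $\F_2^K$ so that the following hold.
\begin{itemize}
\item[(i)] $|{\rm supp}(\nu\diamond\mu)|\leq|{\rm supp}\,\nu|\,|{\rm supp}\,\mu|$. If either factor is the point mass at $0$, so is the product.
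\item[(ii)] If $(\nu,\nu')$ is an $(n,\tau)$-step and $|{\rm supp}\,\mu|\leq n'$, then $(\nu\diamond\mu,\nu'\diamond\mu)$ and $(\mu\diamond\nu,\mu\diamond\nu')$ are $(nn',\tau)$-steps.
\item[(iii)] $(\sigma_d\diamond\sigma_d,\sigma_K)$ is a $(2^K,2^{N-d})$-step.
\end{itemize}
\end{lemma}

\subsection{The price of feasibility}

\begin{theorem}[Lower bound for Lipschitz utility]\label{thm:lower}
There is an absolute constant $c>0$ such that, for all $L\geq2$ and all sufficiently small $\eps$,
\[
Q(\Lip,\eps)\geq\frac{c\,\eps^{-5/3}}{\log(1/\eps)}.
\]
The bound holds for menus of finitely supported lotteries, even if the DM reports exact expected utilities.
\end{theorem}

The exponent arises as follows. Let $q=2^d$. Reaching $\sigma_d\diamond\sigma_d$ directly contributes about $q^2$ to $W$. We instead enlarge the two factors alternately. The accuracy already gained in one factor then offsets the size of the other, and each step contributes only about $q^{3/2}$. The last step contributes about $2^K/q$. We can therefore afford $2^K=q^{5/2}$ lotteries with $\Delta$ of order $q^{-3/2}$, up to logarithms.

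\begin{remark}
Theorem~\ref{thm:lower} places no restriction on how answers are processed. Hence no treatment of direction errors, whether by slack variables or by added breakpoints, can recover the rate of Proposition~\ref{prop:designed} on every menu.
\end{remark}

\section{Extension to multivariate utility functions}\label{sec:multi}

With $m$ attributes, a kernel with $n$ outcomes contributes only about $\tau n^{1/m}$ to $W$. Taking the product of a path with itself squares $n$, and doubling $m$ compensates for this exactly. Lemma~\ref{lem:product} can therefore be applied recursively. Define
\[
e_0=1,\qquad e_{h+1}=2^{h+1}(e_h+1).
\]
Then $e_1=4$, $e_2=20$, $e_3=168$, and $e_h\geq2^{h(h+1)/2}$.

\begin{theorem}[Lower bound for several attributes]\label{thm:multi}
Let $m\geq2$, $L\geq2$ and $h=\lfloor\log_2m\rfloor$. For all $\eps$ sufficiently small in terms of $m$,
\[
Q(\Lip^m,\eps)\geq c_m\,\eps^{-e_h}.
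\]
The bound holds for menus of finitely supported lotteries, even if the DM reports exact expected utilities.
\end{theorem}

The exponent $e_h$ exceeds $m$ for every $m\geq2$, and it is $m^{\Omega(\log m)}$. For additive utility, by contrast, Proposition~\ref{prop:models} keeps the exponent at most $2$ for every $m$.

\section{Concluding remarks}\label{sec:conclusion}

For the univariate, additive and rank-dependent models considered here, feasible queries give a polynomial convergence rate on every finite menu. For Lipschitz utility they are, in the worst case, polynomially less efficient than designed queries, and the gap widens rapidly with the number of attributes.

Several questions remain. First, the exponent of $Q(\Lip,\eps)$ is known only to lie in $[5/3,2]$. Second, the lower bound for $\Bv$ uses non-concave functions, so concave utility may admit a better bound than Corollary~\ref{cor:upper}. Third, we do not know whether $Q(\Lip^m,\eps)$ is polynomial in $1/\eps$ for fixed $m\geq2$. Fourth, the lotteries in Theorems~\ref{thm:lower} and~\ref{thm:multi} have more outcomes as $\eps$ decreases, and the price may be smaller for lotteries with few outcomes. Finally, the chain method relies on correct answers, and response errors would require a separate analysis.

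\begin{thebibliography}{99}\small
\bibitem{armbruster} B.~Armbruster and E.~Delage. Decision making under uncertainty when preference information is incomplete. \emph{Management Science}, 61:111--128, 2015.
\bibitem{chen} B.~Chen, J.~Liu and H.~Xu. Maximum utility split method for utility preference elicitation. arXiv:2606.12868, 2026.
\bibitem{cohen} V.~Cohen-Addad, T.~d'Orsi, A.~Gupta, G.~Guruganesh, E.~Lee, R.~Paes Leme, D.~Panigrahi, M.~R. Pittu, J.~Schneider and D.~P. Woodruff. Combinatorial optimization using comparison oracles. arXiv:2511.15142, 2025.
\bibitem{davie} A.~M. Davie. The approximation problem for Banach spaces. \emph{Bulletin of the London Mathematical Society}, 5:261--266, 1973.
\bibitem{delsarte} P.~Delsarte. Bilinear forms over a finite field, with applications to coding theory. \emph{Journal of Combinatorial Theory A}, 25:226--241, 1978.
\bibitem{devore} R.~DeVore, G.~Petrova and P.~Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constructive Approximation}, 37:455--466, 2013.
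\bibitem{du} S.~S. Du, S.~M. Kakade, R.~Wang and L.~F. Yang. Is a good representation sufficient for sample efficient reinforcement learning? In \emph{ICLR}, 2020.
\bibitem{gabidulin} E.~M. Gabidulin. Theory of codes with maximum rank distance. \emph{Problems of Information Transmission}, 21:1--12, 1985.
\bibitem{kane} D.~M. Kane, S.~Lovett, S.~Moran and J.~Zhang. Active classification with comparison queries. In \emph{FOCS}, 2017.
\bibitem{lattimore} T.~Lattimore, C.~Szepesv\'ari and G.~Weisz. Learning with good feature representations in bandits and in RL with a generative model. In \emph{ICML}, 2020.
\bibitem{naor} J.~Naor and M.~Naor. Small-bias probability spaces: efficient constructions and applications. \emph{SIAM Journal on Computing}, 22:838--856, 1993.
\bibitem{russo} D.~Russo and B.~Van Roy. Eluder dimension and the sample complexity of optimistic exploration. In \emph{NIPS}, 2013.
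\bibitem{srinivas} N.~Srinivas, A.~Krause, S.~Kakade and M.~Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. In \emph{ICML}, 2010.
\bibitem{toubia} O.~Toubia, J.~R. Hauser and D.~I. Simester. Polyhedral methods for adaptive choice-based conjoint analysis. \emph{Journal of Marketing Research}, 41:116--131, 2004.
\bibitem{vayanos} P.~Vayanos, Y.~Ye, D.~McElfresh, J.~Dickerson and E.~Rice. Robust active preference elicitation. arXiv:2003.01899, 2020.
\bibitem{wei} J.~Wei, J.~Liu and H.~Xu. Coordinate-wise polyhedral method for eliciting multivariate linear utility and univariate nonlinear utility functions. arXiv:2606.13418, 2026.
\bibitem{ztg} G.~Zhang, N.~Tatti and A.~Gionis. Finding favourite tuples on data streams with provably few comparisons. In \emph{KDD}, 2023.
\bibitem{zhang} S.~Zhang, S.~Guo, M.~Sim and H.~Xu. Adaptive utility elicitation for robust decision making. arXiv:2503.23269, 2025.
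\end{thebibliography}

\appendix
\section{Appendix: proofs}

\subsection{Proof of Lemma~\ref{lem:contract}}

Let $U$ belong to the ambiguity set at the end of the sweep, and hence to all earlier ambiguity sets. When an alternative $A$ is processed, every member of $\CC$ precedes $A$ in the input ranking. Since regrets are nonnegative,
\[
R_U(\CC)\leq\max_{Z\in\CC}g_U(Z)\leq2g_U(A)+\delta.
\]
Either $z(A)=A$ or \eqref{eq:test} holds. In both cases,
\[
|g_U(A)-g_U(z(A))|\leq\tfrac15\big(g_U(A)+\delta\big).
\]
If $A$ precedes $B$ in the output, then $g_U(z(A))\leq g_U(z(B))$. Therefore
\[
\tfrac45g_U(A)-\tfrac15\delta\leq\tfrac65g_U(B)+\tfrac15\delta,
\]
which gives $g_U(A)\leq\frac32g_U(B)+\frac12\delta$. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:count}}

Write $\gamma_{il}=U_i(A_l)-U_i(B_l)$.

\underline{Passing to a subsequence.} Select each index independently with probability $\theta$. Given that $i$ is selected, the sum of $|\gamma_{il}|$ over selected $l<i$ has expectation less than $|\gamma_{ii}|$, by \eqref{eq:novel}. By Markov's inequality, it is at most $2|\gamma_{ii}|$ with probability at least $1/2$. Delete the selected indices for which this fails; deletion only decreases the other sums. In expectation, at least $\theta k/2$ indices remain. After relabeling, we thus have $r\geq\theta k/2$ indices with
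\begin{equation}\label{eq:sub}
|\gamma_{ii}|>\rho,\qquad\sum_{l<i}\gamma_{il}^2\leq4\gamma_{ii}^2,\qquad i=1,\ldots,r.
\end{equation}
It suffices to prove $r\leq C_sD(\Lambda/\rho)^{1/s}$.

\underline{Weighting the levels.} Put
\[
\kappa=\sum_{p\in\mathbb Z}2^{-s|p|},\qquad\lambda=\ln\Big(1+\frac1{\kappa+4}\Big).
\]
Let $J$ be the least nonnegative integer with $4\Lambda^22^{-2sJ}\leq\lambda\rho^2/(2\kappa)$. Since $\Lambda/\rho\geq1$, we have $2^J\leq C_s(\Lambda/\rho)^{1/s}$. Set $\omega_j=2^{-s|j-J|}$ and define block sequences
\[
\bm b_i=\big(\rho\sqrt{\omega_j}\,\bm a_j(U_i)\big)_{j\geq0},\qquad
\bm f_i=\Big(\frac{\bm\phi_j(A_i)-\bm\phi_j(B_i)}{\rho\sqrt{\omega_j}}\Big)_{j\geq0}.
\]
Then $\|\bm b_i\|^2\leq\kappa\rho^2$, and the $j$-th block of $\bm f_i$ satisfies
\begin{equation}\label{eq:block}
\|\bm f_i^{(j)}\|^2\leq\frac{\lambda}{2\kappa}\,2^{2s(J-j)+s|j-J|}.
\end{equation}
Both sequences are therefore square summable, and $\langle\bm b_i,\bm f_l\rangle=\gamma_{il}$. Let $\bm\Gamma$ be the Gram matrix of $\bm f_1,\ldots,\bm f_r$.

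\underline{Lower bound on the determinant.} For any $\bm c\in\R^{i-1}$,
\[
\gamma_{ii}=\Big\langle\bm b_i,\bm f_i-\sum_{l<i}c_l\bm f_l\Big\rangle+\sum_{l<i}c_l\gamma_{il}.
\]
By \eqref{eq:sub}, $\|\bm b_i\|^2+\sum_{l<i}\gamma_{il}^2\leq(\kappa+4)\gamma_{ii}^2$. The Cauchy--Schwarz inequality then yields
\[
\Big\|\bm f_i-\sum_{l<i}c_l\bm f_l\Big\|^2+\|\bm c\|^2\geq\frac1{\kappa+4}.
\]
The matrix $\bm I+\bm\Gamma$ is the Gram matrix of the vectors $(\bm f_i,\bm e_i)$, where $\bm e_i$ is the $i$-th unit vector of $\R^r$. By the last inequality, each of these vectors has squared distance at least $1+1/(\kappa+4)$ from the span of its predecessors. Hence
\begin{equation}\label{eq:detlow}
\ln\det(\bm I+\bm\Gamma)\geq\lambda r.
\end{equation}

\underline{Upper bound on the determinant.} For positive semidefinite $\bm X$ and $\bm Y$,
\[
\frac{\det(\bm I+\bm X+\bm Y)}{\det(\bm I+\bm X)}
=\det\big(\bm I+\bm Y^{1/2}(\bm I+\bm X)^{-1}\bm Y^{1/2}\big)\leq\det(\bm I+\bm Y).
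\]
Thus $\ln\det(\bm I+\bm\Gamma)\leq\sum_j\ln\det(\bm I+\bm\Gamma_j)$, where $\bm\Gamma_j$ is the Gram matrix of the $j$-th blocks.

For $j>J$, we use $\ln\det(\bm I+\bm\Gamma_j)\leq{\rm tr}\,\bm\Gamma_j$. By \eqref{eq:block}, these terms sum to at most $\lambda r/2$.

For $j=J-p$ with $0\leq p\leq J$, put $n=D2^J$ and $\xi=r/n$. The matrix $\bm\Gamma_j$ has rank at most $n2^{-p}$ and trace at most $r2^{3sp}$. Concavity of the logarithm gives
\[
\ln\det(\bm I+\bm\Gamma_j)\leq n2^{-p}\ln\big(1+\xi2^{(3s+1)p}\big)
\leq n2^{-p}\big(\ln(1+\xi)+(3s+1)p\ln2\big).
\]
Summing over $p$ and comparing with \eqref{eq:detlow}, we obtain
\[
\lambda\xi/2\leq2\ln(1+\xi)+2(3s+1)\ln2.
\]
This bounds $\xi$ in terms of $s$ alone. Therefore $r=\xi D2^J\leq C_sD(\Lambda/\rho)^{1/s}$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:upper}}

Consider one sweep, with final chain $(Z_1,\ldots,Z_n)$. Form the $k=\lfloor n/2\rfloor$ pairs $\{Z_1,Z_2\}$, $\{Z_3,Z_4\}$, and so on. Number them in the order in which their later members entered the chain. Denote the $i$-th pair by $(A_i',B_i')$, where $A_i'$ is the later member.

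Let $\CC$ be the chain just before $A_i'$ was inserted. It contained $B_i'$, and test \eqref{eq:test} failed for $Z=B_i'$. So the ambiguity set at that time contained some $U_i$ with
\[
|U_i(A_i')-U_i(B_i')|>\theta\big(R_{U_i}(\CC)+\delta\big).
\]
The chain $\CC$ also contained both members of every pair $l<i$. These pairs are disjoint. They are adjacent in $\CC$, because they are adjacent in the final chain. By \eqref{eq:spread},
\[
R_{U_i}(\CC)\geq\sum_{l<i}|U_i(A_l')-U_i(B_l')|.
\]
Lemma~\ref{lem:count} applies with $\rho=\theta\delta$ and gives
\begin{equation}\label{eq:length}
n\leq2k+1\leq C_sD\,\theta^{-1}\big(\Lambda/(\theta\delta)\big)^{1/s}.
\end{equation}
The sweep asks at most $n\lceil\log_2n\rceil$ queries.

Part (i). Accuracy follows from Lemma~\ref{lem:contract} by induction. The sweeps use $\theta=1/10$ and values $\delta=1,\frac12,\ldots$ larger than $\eps$. The bounds \eqref{eq:length} form a geometric progression with sum at most $C_sH$, which gives the query bound.

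Part (ii). Here \eqref{eq:length} gives $n\leq C_sH/\eps$. Since $R_U(\CC)\leq1$, every $A$ satisfies $|U(A)-U(z(A))|\leq\eps/2$ for all $U\in\VV$. If $A$ precedes $B$, then $U(z(A))\geq U(z(B))$, and hence $U(A)\geq U(B)-\eps$. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:models}}

\underline{Expected utility.} Let $P_j$ be the orthogonal projection of $L^2[0,1]$ onto the functions that are constant on dyadic intervals of length $2^{-j}$. Put $\Pi_0=P_0$ and $\Pi_j=P_j-P_{j-1}$. Then $\Pi_j$ has rank at most $2^j$, and
\[
U(A)=\sum_j\langle\Pi_ju',\Pi_jS_A\rangle.
\]
The variance of a function on an interval is at most one quarter of its squared oscillation. Hence, for $j\geq1$,
\[
\|\Pi_jf\|^2\leq\|f-P_{j-1}f\|^2\leq\tfrac14\,2^{-(j-1)}{\rm TV}(f)^2\leq2^{-j}{\rm TV}(f)^2.
\]
Since $S_A$ is monotone with values in $[0,1]$, we have $\|\Pi_jS_A\|\leq2^{-j/2}$ for all $j\geq0$. For $u\in\Sq$, we have $\|\Pi_ju'\|\leq\sqrt L$. For $u\in\Bv$, we have $\|\Pi_ju'\|\leq2L\,2^{-j/2}$, where the case $j=0$ uses $\int u'=1$. Divide $\Pi_ju'$ by its bound and multiply $\Pi_jS_A$ by the same number. In orthonormal coordinates, this gives $\bm a_j$ and $\bm\phi_j$.

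\underline{Additive model.} Concatenate the vectors $v_i\bm a_j(u_i)$ over $i$, and likewise the vectors $\bm\phi_j(A^i)$. The first has norm at most $1$. The second has norm at most $\sqrt{mL}\,2^{-j/2}$.

\underline{Distortion model.} By Fubini's theorem, $U(A)=\int_0^1w'(p)\ell_A(p)\,dp$, where $\ell_A(p)$ is the length of $\{t\in[0,1]:S_A(t)>p\}$. The function $\ell_A$ is monotone with values in $[0,1]$, so the argument for $\Sq$ applies.

\underline{Rank-dependent model.} The value $U(A)$ is the inner product in $L^2([0,1]^2)$ of $u'(t)w'(p)$ and $f_A(t,p)=\one[p<S_A(t)]$. The first function has norm at most $L$. Now let $P_j$ average over the cells of a $2^{\lceil j/2\rceil}\times2^{\lfloor j/2\rfloor}$ grid. The function $f_A$ is nonincreasing in both variables. Each rising diagonal of cells therefore contains at most one cell on which $f_A$ is not almost everywhere constant. There are at most $3\cdot2^{j/2}$ such diagonals, and each cell has area $2^{-j}$. Hence $\|f_A-P_jf_A\|^2\leq\frac342^{-j/2}$, and so $\|\Pi_jf_A\|\leq2\cdot2^{-j/4}$ for all $j\geq0$. Rescaling as before completes the proof. \hfill$\Box$

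\subsection{Proof of Proposition~\ref{prop:sharp}}

Let $n=2k+2$ and $t_i=i/n$. For $i=1,\ldots,k$, let $A_i$ pay $t_i$ or $1-t_i$ with equal probabilities. For $0<\eta\leq1/2$, define $u_j$ by $u_j(0)=0$ and
\[
u_j'(t)=1-2\eta+n\eta\,\one\big[t\in[t_{j-1},t_j]\cup[1-t_{j+1},1-t_j]\big].
\]
This function is nondecreasing and satisfies $u_j(1)=1$. Moreover,
\[
u_j(t_i)=(1-2\eta)t_i+\eta\one[i\geq j],\qquad
u_j(1-t_i)=(1-2\eta)(1-t_i)+\eta+\eta\one[i\leq j].
\]
Averaging these values gives \eqref{eq:hidden} with $\Delta=\eta/2$.

We have $\int(u_j')^2\leq1+2n\eta^2$ and ${\rm TV}(u_j')\leq4n\eta$. Since $L\geq2$, the choice $\eta=(2n)^{-1/2}$ places $u_j$ in $\Sq$, and the choice $\eta=1/n$ places it in $\Bv$. In each case, take the largest $k$ with $\eta/2>\eps$ and apply Lemma~\ref{lem:hidden}. \hfill$\Box$

\subsection{Proof of Proposition~\ref{prop:realize}}

Write $E_t(x,y)=\sum_\alpha F_t(x,\alpha)G_t(\alpha,y)$ and $\ell_t=\lceil n_t^{1/m}\rceil$. The numbers $\tau_t\ell_t/W$ sum to one. Place cubes with these side lengths along the main diagonal of $[0,1]^m$. Divide the $t$-th cube into $\ell_t^m\geq n_t$ cells of side $\tau_t/W$. Assign to each pair $(t,\alpha)$ its own cell, with center $\bm z_{t\alpha}$.

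For $y\in I$, define on this cell
\[
\psi_y(\bm z)=\frac{G_t(\alpha,y)}{m\tau_t}\Big(\frac{\tau_t}{2W}-\|\bm z-\bm z_{t\alpha}\|_\infty\Big),
\]
and set $\psi_y=0$ outside the assigned cells. The function $\psi_y$ vanishes on the boundary of every cell and is $(1/m)$-Lipschitz on each cell. It is therefore $(1/m)$-Lipschitz on $[0,1]^m$, and it vanishes at $\bm0$ and $\bm e$.

Put $\bar u(\bm z)=\bm e^\top\bm z/m$ and $u_y=\bar u+\psi_y$. Raising one coordinate by $\eta$ raises $\bar u$ by $\eta/m$ and changes $\psi_y$ by at most $\eta/m$. Thus $u_y$ is nondecreasing. It is also normalized and $2$-Lipschitz, so $u_y\in\Lip^m$.

For $x\in I$, let $\mu_x$ give mass $F_t(x,\alpha)/T$ to $\bm z_{t\alpha}$. This is a probability measure, and
\[
\int\psi_y\,d\mu_x=\frac1{2mTW}\sum_tE_t(x,y)=\frac{\one[x=y]}{2mTW}.
\]
Let $p_x=\int\bar u\,d\mu_x\in[0,1]$. The lottery $A_x$ is drawn from $\mu_x$ with probability $1/2$, equals $\bm e$ with probability $(1-p_x)/2$, and equals $\bm0$ with probability $p_x/2$. Then $\E[\bar u(A_x)]=1/2$, and
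\[
\E[u_y(A_x)]=\frac12+\frac{\one[x=y]}{4mTW}.
\]
This is \eqref{eq:hidden}. \hfill$\Box$

\subsection{Proof of Lemma~\ref{lem:product}}

We use the code of \cite{delsarte,gabidulin}. Identify $\F_2^d$ with the field of $2^d$ elements. Padding with zeros, regard $x\in\F_2^K$ as a list $(p_0,\ldots,p_{N-1})$ of field elements. Let $\bm M_x$ be the $d\times d$ binary matrix of the $\F_2$-linear map
\[
b\mapsto\sum_{l=0}^{N-1}p_l\,b^{2^l}.
\]
The matrix $\bm M_x$ is linear in $x$. For $x\neq0$, the polynomial is nonzero and has degree at most $2^{N-1}$. Hence $\bm M_xb=0$ has at most $2^{N-1}$ solutions.

For $a,b\in\F_2^d$, the map $x\mapsto a^\top\bm M_xb$ is a linear form, which we identify with a vector of $\F_2^K$. Let $\nu\diamond\mu$ be its law for independent $a\sim\nu$ and $b\sim\mu$. Part (i) is immediate. We also have
\begin{equation}\label{eq:fourier}
\widehat{\nu\diamond\mu}(x)=\sum_b\mu(b)\,\hat\nu(\bm M_xb)=\sum_a\nu(a)\,\hat\mu(\bm M_x^\top a).
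\end{equation}

Part (ii). Let $F$ and $G$ represent the step $(\nu,\nu')$. Since $\bm M_{x+y}b=\bm M_xb+\bm M_yb$, the first formula in \eqref{eq:fourier} gives
\[
\widehat{\nu'\diamond\mu}(x+y)-\widehat{\nu\diamond\mu}(x+y)
=\sum_{b\in{\rm supp}\,\mu}\ \sum_{\alpha=1}^n\big[\mu(b)F(\bm M_xb,\alpha)\big]\,G(\alpha,\bm M_yb).
\]
For each $x$, the bracketed numbers form a probability vector on at most $nn'$ pairs $(b,\alpha)$. The last factor depends only on $(b,\alpha)$ and $y$, and is bounded by $\tau$ in absolute value. This is an $(nn',\tau)$-kernel. The claim for the other factor follows in the same way from the second formula in \eqref{eq:fourier}.

Part (iii). By \eqref{eq:fourier}, $\widehat{\sigma_d\diamond\sigma_d}(x)$ is the fraction of $b$ with $\bm M_xb=0$. It equals $1$ at $x=0$ and lies in $[0,2^{N-d}]$ otherwise. Now apply \eqref{eq:trivial}. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:lower}}

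Let $d\geq4$ be even. Put $q=2^d$, $K=5d/2$, $N=3$ and $r=\lceil\log_2d\rceil$. Define
\[
n_t=\big\lceil q^{1-2^{-t}}\big\rceil\quad(0\leq t<r),\qquad n_r=n_{r+1}=q.
\]
This sequence is nondecreasing and starts at $n_0=1$. Since $q^{2^{-r}}\leq2$, we have
\begin{equation}\label{eq:growth}
n_{t+1}\leq2q^{1-2^{-t-1}}\leq2\sqrt{qn_t},\qquad0\leq t<r.
\end{equation}

\underline{The factors.} We choose probability measures $\nu_0,\ldots,\nu_{r+1}$ on $\F_2^d$ with
\begin{equation}\label{eq:bias}
|{\rm supp}\,\nu_t|\leq n_t,\qquad\max_{z\neq0}|\hat\nu_t(z)|\leq\sqrt{3d/n_t}.
\end{equation}
Let $\nu_0$ be the point mass at $0$, and let $\nu_r=\nu_{r+1}=\sigma_d$. These satisfy \eqref{eq:bias}. For $0<t<r$, consider the empirical measure of $n_t$ independent uniform points. By Hoeffding's inequality, the bound fails at a given $z\neq0$ with probability at most $2\exp(-3d/2)$. Since $2^{d+1}\exp(-3d/2)<1$, some sample satisfies \eqref{eq:bias}.

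All these transforms equal $1$ at $z=0$. By \eqref{eq:trivial}, the pair $(\nu_t,\nu_{t+2})$ is therefore a $(q,2\sqrt{3d/n_t})$-step.

\underline{The path.} Consider the measures
\[
\nu_0\diamond\nu_1,\quad\nu_2\diamond\nu_1,\quad\nu_2\diamond\nu_3,\quad\ldots,\quad\sigma_d\diamond\sigma_d,\quad\sigma_K.
\]
For $t=0,\ldots,r-1$, step $t$ replaces the factor $\nu_t$ by $\nu_{t+2}$ and keeps $\nu_{t+1}$. By Lemma~\ref{lem:product}(i), this is a path on $\F_2^K$. By part (ii), step $t$ is a $(qn_{t+1},2\sqrt{3d/n_t})$-step. By \eqref{eq:growth}, the product of these two parameters is at most $4\sqrt{3d}\,q^{3/2}$. By part (iii), the corresponding product for the last step is $2^K2^{3-d}=8q^{3/2}$.

\underline{The lotteries.} Apply Proposition~\ref{prop:realize} with $m=1$ to the decomposition \eqref{eq:telescope}. There are $T=r+2$ kernels, and
\[
W\leq1+\big(4r\sqrt{3d}+8\big)q^{3/2}.
\]
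We obtain $k=q^{5/2}$ lotteries satisfying \eqref{eq:hidden}. Since $r^2\sqrt d=O(d^{3/5})$, they have $\Delta\geq c'q^{-3/2}d^{-3/5}$ for an absolute constant $c'>0$.

For small $\eps$, choose the largest even $d$ for which this lower bound on $\Delta$ exceeds $\eps$. Then $d=O(\log(1/\eps))$ and $q^{3/2}=\Omega(\eps^{-1}d^{-3/5})$. Consequently,
\[
k=(q^{3/2})^{5/3}=\Omega\big(\eps^{-5/3}/\log(1/\eps)\big).
\]
Lemma~\ref{lem:hidden} completes the proof. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:multi}}

We prove the following claim by induction on $h$. There are constants $T_h$ and $\beta_h$ such that, for every integer $v\geq1$, there are a path $\nu_0,\ldots,\nu_{T_h}$ on $\F_2^{e_hv}$ and integers $n_1\leq\cdots\leq n_{T_h}=2^{e_hv}$ with two properties:
\begin{itemize}
\item[(a)] $|{\rm supp}\,\nu_t|\leq n_t$ for $t\geq1$;
\item[(b)] $(\nu_{t-1},\nu_t)$ is an $(n_t,\tau_t)$-step with $\tau_t\,n_t^{2^{-h}}\leq\beta_h2^v$.
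\end{itemize}

For $h=0$, take the single step from the point mass at $0$ to $\sigma_v$. By \eqref{eq:trivial}, it is a $(2^v,1)$-step.

Suppose that the claim holds for $h$. Put
\[
d=e_hv,\qquad K=e_{h+1}v=2^{h+1}(d+v),\qquad N=2^{h+2}.
\]
Since $v\leq d$, we have $K\leq Nd$, so Lemma~\ref{lem:product} applies. For $t=1,\ldots,T_h$, pass from $\nu_{t-1}\diamond\nu_{t-1}$ to $\nu_t\diamond\nu_{t-1}$, and then to $\nu_t\diamond\nu_t$. The new measures have supports of size at most $n_t^2$. Both moves are $(n_t^2,\tau_t)$-steps, and
\[
\tau_t\,(n_t^2)^{2^{-h-1}}=\tau_t\,n_t^{2^{-h}}\leq\beta_h2^v.
\]
Finish with the step from $\sigma_d\diamond\sigma_d$ to $\sigma_K$. It is a $(2^K,2^{N-d})$-step, with $2^K\geq2^{2d}=n_{T_h}^2$ and
\[
2^{N-d}\,(2^K)^{2^{-h-1}}=2^{N-d}\,2^{d+v}=2^N2^v.
\]
The claim holds for $h+1$, with $T_{h+1}=2T_h+1$ and $\beta_{h+1}=\max\{\beta_h,2^N\}$.

Now let $h=\lfloor\log_2m\rfloor$. Since $1/m\leq2^{-h}$, property (b) gives $\tau_t\lceil n_t^{1/m}\rceil\leq2\beta_h2^v$. Proposition~\ref{prop:realize}, applied to \eqref{eq:telescope}, yields $k=2^{e_hv}$ lotteries satisfying \eqref{eq:hidden} with $\Delta\geq c_m2^{-v}$. Choose the largest $v$ for which this lower bound exceeds $\eps$. Then $k\geq c_m\eps^{-e_h}$, and Lemma~\ref{lem:hidden} gives the result. \hfill$\Box$

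\end{document}
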